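\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{A Short Convergence Proof for the Fixed-Point\\
Augmented Lagrangian Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the suboptimality and
infeasibility bounds of Zhang and Zavlanos for the projected Augmented
Lagrangian Method (ALM) with errors in both updates. The original
argument relies on smoothness of the augmented dual function, an
inexact oracle, and a descent estimate for the multipliers. We replace
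all three by one completed square and the optimality condition of the
projection. The new proof gives smaller constants, allows a dual step
twice as long, and also yields the dual convergence rate. The original
infeasibility bound requires a certain test multiplier to lie in the
projection set. We state this condition explicitly and show by an
example that the bound is false without it.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Optimization algorithms on embedded hardware often run in fixed-point
arithmetic, where results are rounded and each variable must stay in a
range chosen in advance. Word lengths and iteration counts are then
selected from an error bound, so it is useful for that bound to be both
tight and easy to verify. Here we study such bounds for the Augmented
Lagrangian Method (ALM) applied to
\begin{equation}
\label{pb:problem}
\min \; f(x) \quad \text{s.t.} \quad Ax=b, \quad x\in\cX,
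\end{equation}
where $A\in\mathbb{R}^{p\times n}$, $b\in\mathbb{R}^p$, and $f$ is a
convex, possibly nonsmooth, function on a convex set
$\cX\subseteq\mathbb{R}^n$.

Errors in first-order methods are commonly analyzed with the inexact
oracle of Devolder, Glineur, and Nesterov \cite{devolder}. Patrinos,
Guiggiani, and Bemporad \cite{patrinos} use it for a fixed-point dual
gradient method, and Nedelcu et al.\ \cite{nedelcu} and Necoara et
al.\ \cite{necoara} use it for ALM with inexact subproblem solutions. Xu
\cite{xu} avoids the oracle and analyzes inexact ALM directly from the
primal problem. However, in these analyses of ALM the multiplier update
is free of rounding errors and is not confined to a bounded set.

The closest work to ours is that of Zhang and Zavlanos \cite{zhang}, who
allow errors in both updates and project the multipliers onto a box $D$
to prevent overflow. Their main result, \cite[Theorem III.5]{zhang},
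bounds the suboptimality and infeasibility of the average of $K$ primal
iterates by an $O(1/K)$ term plus a constant due to the errors. Their
proof, which is the only one we know, applies nonexpansiveness of the
projection. This creates an inner product between the constraint
residual and the rounding error. To control it, they use the Lipschitz
gradient of the augmented dual function, an inexact oracle on an
enlargement of $D$, a dual descent inequality, and a merit function of
two consecutive multipliers. The proofs of the oracle and of the descent
inequality are omitted there, with references to \cite{necoara} and
\cite{patrinos}.

In contrast to \cite{zhang}, we use the optimality condition of the
projection, which is linear in the rounding error. The inner product
above then never appears, and none of the tools that control it is
needed. The whole proof consists of Lemma~\ref{lem:step} and
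Theorem~\ref{thm:primal}. It gives each inequality of
\cite[Theorem III.5]{zhang} with constants that are no larger. One
hypothesis needs correction. The infeasibility proof in \cite{zhang}
uses a test multiplier that is asserted to lie in $D$, but the
assumption printed there does not imply this. We make the membership a
hypothesis, show that it cannot be dropped, and prove bounds that remain
valid without it.

The ingredients of our argument are known. Lemma~\ref{lem:step} extends
the equality-constrained case of the one-iteration inequality of Xu
\cite[Theorem 3]{xu} to projected and perturbed updates, by the usual
three-point computation for proximal steps; see Chen and Teboulle
\cite{chen}. Bounding the effect of an error by its norm times the
diameter of the domain is standard; see \cite{devolder} and, for
primal-dual methods, Lu and Yang \cite{lu}. Our test multipliers are
those of \cite{zhang}, and similar ones appear in \cite[Lemma 1]{xu}.
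Projection onto a set with a margin around the optimal multipliers is
used by Nedi\'c and Ozdaglar \cite{nedic} to bound infeasibility. Our
contribution is to show that these elementary steps suffice for the
fixed-point ALM.

Section~\ref{sec:prelim} describes the algorithm and recalls the bounds
of \cite{zhang}, which we prove in Section~\ref{sec:converg}.
Section~\ref{sec:fp} treats the choice of $D$ and of the precision.
Section~\ref{sec:examples} gives two examples on the limits of the
bounds, and Section~\ref{sec:conclude} summarizes the results.

\section{Preliminaries}
\label{sec:prelim}
All norms are Euclidean. Write $r(x)=Ax-b$ and fix a penalty $\rho>0$.
The Lagrangian, the augmented Lagrangian and the augmented dual function
are
\begin{align*}
\cL(x;\lambda)&=f(x)+\langle\lambda,r(x)\rangle,\\
\cL_\rho(x;\lambda)&=\cL(x;\lambda)+\tfrac{\rho}{2}\|r(x)\|^2,\\
\Phi_\rho(\lambda)&=\inf_{x\in\cX}\cL_\rho(x;\lambda).
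\end{align*}

\begin{assumption}
\label{as:problem}
The set $\cX$ and the function $f:\cX\to\mathbb{R}$ are convex.
Problem~\eqref{pb:problem} has a solution $x^\star$ with value
$f^\star$, and there is a multiplier $\lambda^\star$ with
$\inf_{x\in\cX}\cL(x;\lambda^\star)=f^\star$.
\end{assumption}

Since $\cL_\rho(x^\star;\lambda)=f^\star$, we have
\begin{equation}
\label{eq:saddle}
\Phi_\rho(\lambda)\le f^\star\le\cL(x;\lambda^\star)
\quad\text{for all } x\in\cX,\ \lambda\in\mathbb{R}^p.
\end{equation}
As $\cL\le\cL_\rho$, this also gives $\Phi_\rho(\lambda^\star)=f^\star$.

\begin{algorithm}[t]
\caption{Projected inexact ALM \cite{zhang}}
\label{alg}
\begin{algorithmic}[1]
\Require $\lambda_0\in\mathbb{R}^p$ and $L\ge 1/\rho$
\For{$k=0,1,2,\dots$}
\State Find $\tilde x_k\in\cX$ with
$\cL_\rho(\tilde x_k;\lambda_k)\le\Phi_\rho(\lambda_k)+\epsilon_{in}^k$
\State $\lambda_{k+1}=\Pi_D\big[\lambda_k
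+\frac1L\big(r(\tilde x_k)+\epsilon_{out}^k\big)\big]$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} with $L=2/\rho$ is the method of \cite{zhang}. The
scalar $\epsilon_{in}^k$ is the error in the subproblem, the vector
$\epsilon_{out}^k$ is the error in the multiplier update, and $\Pi_D$ is
the projection onto $D$.

\begin{assumption}
\label{as:errors}
For all $k$, $0\le\epsilon_{in}^k\le B_{in}$ and
$\|\epsilon_{out}^k\|\le B_{out}$.
\end{assumption}

\begin{assumption}
\label{as:D}
The set $D\subset\mathbb{R}^p$ is convex and compact, with diameter
$B_D$. It contains $0$ and $2\lambda^\star$, and hence $\lambda^\star$.
\end{assumption}

The only property of $\Pi_D$ that we need is the first-order optimality
condition for the point of $D$ nearest to $z$:
\begin{equation}
\label{eq:proj}
\langle z-\Pi_D[z],\,\lambda-\Pi_D[z]\rangle\le0
\quad\text{for all }\lambda\in D.
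\end{equation}

For $K\ge1$, let $\bar x_K=\frac1K\sum_{k=1}^K\tilde x_k$ and
$\bar\lambda_K=\frac1K\sum_{k=1}^K\lambda_k$. Let
$u_K=r(\bar x_K)/\|r(\bar x_K)\|$, with $u_K=0$ if $r(\bar x_K)=0$. The
bounds stated in \cite[Theorem III.5]{zhang} are
\begin{gather}
-\tfrac1K\phi^1(2\lambda^\star)-E\le f(\bar x_K)-f^\star
\le\tfrac1K\phi^1(0)+E,\label{eq:old_opt}\\
\|r(\bar x_K)\|\le\tfrac1K\phi^1(\lambda^\star+u_K)+E,
\label{eq:old_feas}
\end{gather}
where $L=2/\rho$ and
\begin{align*}
\phi^1(\lambda)&=\tfrac L2\|\lambda_1-\lambda\|^2
+\tfrac12\|\lambda_0-\lambda^\star\|^2,\\
E&=(1+\tfrac4L)(B_{in}+B_\lambda B_{out})
+(\tfrac12+\tfrac1{2L})B_{out}^2.
\end{align*}
Here $B_\lambda$ bounds the diameter of a set containing $D$, so
$B_\lambda\ge B_D$. In \cite{zhang}, $D$ is a box containing $0$,
$2\lambda^\star$ and $\lambda^\star+\mathbf 1$, where $\mathbf 1$ is the
all-ones vector, and \eqref{eq:old_feas} is derived from the membership
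$\lambda^\star+u_K\in D$. We return to this condition in
Section~\ref{sec:fp}.

\section{Convergence Analysis}
\label{sec:converg}
In this section, we prove an inequality for one iteration and deduce the
dual and the primal bounds from it. The two deductions are independent
of each other. Define
\[
V_k(\lambda)=\tfrac L2\|\lambda_k-\lambda\|^2,\qquad
E_0=B_{in}+B_DB_{out}.
\]

\subsection{One-Step Inequality}

\begin{lemma}
\label{lem:step}
Under Assumptions~\ref{as:problem}--\ref{as:D}, for every $k\ge0$ and
$\lambda\in D$,
\begin{equation}
\label{eq:step}
\cL(\tilde x_k;\lambda)-\Phi_\rho(\lambda_k)
\le V_k(\lambda)-V_{k+1}(\lambda)+E_0.
\end{equation}
\end{lemma}

\begin{proof}
Put $r=r(\tilde x_k)$, $d=\lambda_{k+1}-\lambda_k$ and
$w=\lambda-\lambda_{k+1}$. Since $\lambda-\lambda_k=d+w$,
\begin{align*}
\cL(\tilde x_k;\lambda)-\cL_\rho(\tilde x_k;\lambda_k)
&=\langle r,d+w\rangle-\tfrac\rho2\|r\|^2,\\
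V_k(\lambda)-V_{k+1}(\lambda)
&=L\langle d,w\rangle+\tfrac L2\|d\|^2.
\end{align*}
The first line minus the second equals
\begin{equation}
\label{eq:square}
\langle r-Ld,w\rangle-\tfrac1{2L}\|r-Ld\|^2
-\tfrac12\big(\rho-\tfrac1L\big)\|r\|^2.
\end{equation}
The two subtracted terms are nonnegative, since $L\ge1/\rho$. Applied to
line 3 of Algorithm~\ref{alg}, inequality \eqref{eq:proj} gives
$\langle r+\epsilon_{out}^k-Ld,w\rangle\le0$. Hence \eqref{eq:square} is
at most $-\langle\epsilon_{out}^k,w\rangle\le B_{out}B_D$, because
$\lambda,\lambda_{k+1}\in D$. Adding
$\cL_\rho(\tilde x_k;\lambda_k)-\Phi_\rho(\lambda_k)\le B_{in}$ from
line 2 gives \eqref{eq:step}.
\end{proof}

\subsection{Dual Suboptimality}

\begin{theorem}
\label{thm:dual}
Under Assumptions~\ref{as:problem}--\ref{as:D}, for every $K\ge1$,
\[
\Phi_\rho(\lambda^\star)-\Phi_\rho(\bar\lambda_K)
\le\tfrac{L}{2K}\|\lambda_0-\lambda^\star\|^2+(1+\tfrac1K)E_0.
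\]
\end{theorem}

\begin{proof}
For $\lambda=\lambda^\star$, the left side of \eqref{eq:step} is at
least $f^\star-\Phi_\rho(\lambda_k)\ge0$, by \eqref{eq:saddle}. Summing
over $k=0,\dots,K$ and dropping the term $k=0$ on the left, we obtain
$\sum_{k=1}^K(f^\star-\Phi_\rho(\lambda_k))
\le V_0(\lambda^\star)+(K+1)E_0$. Now divide by $K$ and use the
concavity of $\Phi_\rho$, which is an infimum of affine functions.
\end{proof}

This contains \cite[Theorem III.3]{zhang}, where the last term is
$2B_{in}+2B_\lambda B_{out}\ge2E_0$.

\subsection{Primal Infeasibility and Suboptimality}

\begin{theorem}
\label{thm:primal}
Under Assumptions~\ref{as:problem}--\ref{as:D}, for every $K\ge1$,

(a) the objective value satisfies
\begin{equation}
\label{eq:opt}
-\tfrac1KV_1(2\lambda^\star)-E_0\le f(\bar x_K)-f^\star
\le\tfrac1KV_1(0)+E_0;
\end{equation}

(b) if $\lambda^\star+u_K\in D$, the residual satisfies
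\begin{equation}
\label{eq:feas}
\|r(\bar x_K)\|\le\tfrac1KV_1(\lambda^\star+u_K)+E_0.
\end{equation}
\end{theorem}

\begin{proof}
Let $G(\lambda)=f(\bar x_K)-f^\star+\langle\lambda,r(\bar x_K)\rangle$.
Average \eqref{eq:step} over $k=1,\dots,K$. Since $\cL(\cdot\,;\lambda)$
is convex, $\Phi_\rho(\lambda_k)\le f^\star$ and $V_{K+1}\ge0$, we get
\begin{equation}
\label{eq:gap}
G(\lambda)\le\tfrac1KV_1(\lambda)+E_0\quad\text{for all }\lambda\in D.
\end{equation}
Moreover, $G(\lambda^\star)\ge0$ by \eqref{eq:saddle}. Therefore,
\begin{align*}
f(\bar x_K)-f^\star&=G(0),\\
f^\star-f(\bar x_K)&=G(2\lambda^\star)-2G(\lambda^\star)
\le G(2\lambda^\star),\\
\|r(\bar x_K)\|&=G(\lambda^\star+u_K)-G(\lambda^\star)
\le G(\lambda^\star+u_K).
\end{align*}
Applying \eqref{eq:gap} to the three right sides proves the theorem.
\end{proof}

Since $V_1\le\phi^1$ and $E_0\le E$, inequality \eqref{eq:opt} implies
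\eqref{eq:old_opt}, and \eqref{eq:feas} implies \eqref{eq:old_feas}.

\section{Fixed-Point Implementation}
\label{sec:fp}
The set $D$ must be chosen before $u_K$ is known. A box containing
$\lambda^\star$ and $\lambda^\star+\mathbf 1$ contains
$\lambda^\star+u_K$ when $u_K\ge0$, but the residual of an equality
constraint can have negative entries. It is enough to require that the
box also contain $\lambda^\star-\mathbf 1$. For instance, if
$\|\lambda^\star\|_\infty\le M$, we may take $D=[-R,R]^p$ with
$R=M+\max\{M,1\}$. Theorem~\ref{thm:primal} then gives
\[
\max\big\{|f(\bar x_K)-f^\star|,\ \|r(\bar x_K)\|\big\}
\le\frac{LB_D^2}{2K}+E_0.
\]
Thus accuracy $\epsilon$ is guaranteed when $K\ge LB_D^2/\epsilon$,
$B_{in}\le\epsilon/4$ and $B_{out}\le\epsilon/(4B_D)$. The last two
requirements do not depend on $\rho$, whereas $E$ contains the factor
$1+4/L=1+2\rho$.

If the box is kept exactly as in \cite{zhang}, the following two bounds
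on the infeasibility still hold.

\begin{proposition}
\label{prop:weak}
Suppose that Assumptions~\ref{as:problem}--\ref{as:D} hold and $K\ge1$.

(a) If $L=2/\rho$, then
\begin{equation}
\label{eq:sqrt}
\|r(\bar x_K)\|^2\le\tfrac4\rho\big(\tfrac1KV_1(\lambda^\star)+E_0\big).
\end{equation}

(b) If $D$ is a box containing $\lambda^\star+\mathbf 1$ and the
entrywise positive part $r_+$ of $r(\bar x_K)$ is nonzero, then
$\|r_+\|\le\frac1KV_1(\lambda^\star+v)+E_0$, where $v=r_+/\|r_+\|$.
\end{proposition}

\begin{proof}
For $L=2/\rho$, the last term of \eqref{eq:square} is
$-\frac\rho4\|r\|^2$. Keeping it adds $\frac\rho4\|r(\tilde x_k)\|^2$ to
the left side of \eqref{eq:step}. By convexity, we may then add
$\frac\rho4\|r(\bar x_K)\|^2$ to the left side of \eqref{eq:gap}. Taking
$\lambda=\lambda^\star$ and using $G(\lambda^\star)\ge0$ proves (a). For
(b), the entries of $v$ lie in $[0,1]$, so $\lambda^\star+v\in D$. Since
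$\|r_+\|=G(\lambda^\star+v)-G(\lambda^\star)\le G(\lambda^\star+v)$, the
claim follows from \eqref{eq:gap}.
\end{proof}

\section{Examples}
\label{sec:examples}
In this section, we give two explicit runs of Algorithm~\ref{alg}. Both
have $\rho=1$, $L=2$, $f^\star=0$, $\lambda^\star=0$ and $D=[0,1]$. This
box contains $0$, $2\lambda^\star$ and $\lambda^\star+1$, so both runs
satisfy the assumptions printed in \cite{zhang}.

\begin{example}[The condition $\lambda^\star+u_K\in D$ cannot be dropped]
Take $f=0$, $\cX=[-1,1]$ and the constraint $x=0$. Fix $t\in(0,1]$, and
let $\lambda_0=0$, $\tilde x_k=-t$ and $\epsilon_{out}^k=0$. Since
$\Pi_D[-t/2]=0$, every $\lambda_k$ equals $0$. Since $\Phi_\rho(0)=0$
and $\cL_\rho(-t;0)=t^2/2$, this is a valid run with $B_{in}=t^2/2$ and
$B_{out}=0$. Here $u_K=-1$, and \eqref{eq:old_feas} would read
\[
t\le\tfrac1K+\tfrac32t^2,
\]
which is false for $t=1/4$ and $K\ge8$. In fact, the residual equals
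$\sqrt{2E_0}$ for all $K$ and $t$, while \eqref{eq:sqrt} bounds it by
$2\sqrt{E_0}$. So without the membership condition, the square-root
dependence on $E_0$ is unavoidable.
\end{example}

\begin{example}[The coefficients in $E_0$ are sharp]
Take $x=(y,z)\in[-1,1]\times[0,1]$, $f(x)=|y|+z$ and the constraint
$y=0$. Fix $s,t\in[0,1]$, and let $\lambda_0=1$, $\tilde x_k=(-t,s)$ and
$\epsilon_{out}^k=t$. The error cancels the residual, so every
$\lambda_k$ equals $1$. Since $\Phi_\rho(1)=0$ and
$\cL_\rho(\tilde x_k;1)=s+t^2/2$, the run is valid with
$B_{in}=s+t^2/2$ and $B_{out}=t$. As $B_D=1$, for every $K$ we have
\[
f(\bar x_K)-f^\star=s+t=E_0-\tfrac12B_{out}^2.
\]
Suppose that \eqref{eq:opt} held with $\alpha B_{in}+\beta B_DB_{out}$
in place of $E_0$, for constants $\alpha$ and $\beta$. Letting
$K\to\infty$ gives $s+t\le\alpha(s+t^2/2)+\beta t$. The choice $s=1$,
$t=0$ forces $\alpha\ge1$, and the choice $s=0$, $t\downarrow0$ forces
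$\beta\ge1$.
\end{example}

\section{Conclusion}
\label{sec:conclude}
In this paper we derived the primal and dual bounds of Zhang and
Zavlanos for the fixed-point ALM from a single one-step inequality,
without using smoothness of the dual function or an inexact oracle. The
error term in the primal bounds becomes $B_{in}+B_DB_{out}$, and neither
of its coefficients can be lowered in the objective bound. The
infeasibility bound holds whenever the projection box has a unit margin
on both sides of the optimal multiplier, and it can fail when the margin
is one-sided.

\end{document}
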